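# Tight Bounds on the Price of Resilience to Toll Evasion in Single-Commodity Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Brown and Horowitz showed that the delays on a tolled two-lane freeway can be unaffected by moderate toll evasion, because honest vehicles make room for the violators. We determine how much this resilience costs on acyclic networks with one origin and one destination, where violators take fastest routes. A toll is $\alpha$-resilient if no link delay changes when up to a proportion $\alpha$ of each vehicle class evades it. The price of resilience is the smallest best-case total commuter delay that such a toll can guarantee, divided by the social optimum.

We construct a network with $6k-4$ links on which, for any fixed $\alpha>0$ and sufficiently steep BPR delays, evasion multiplies the delay under every optimal toll by nearly $k$ or more. We then show that other tolls do much better. For $m$ links, continuous strictly increasing delays, a bounded ratio of mobility degrees and $\alpha\le 1/2$, the worst-case price of resilience is $\Theta(1+\alpha m)$. For convex delays, its limit as $\alpha\to0$ is at most $2$ on every such network, whatever the mobility degrees, and the constant $2$ cannot be lowered.

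## 1. Introduction

Tolls improve traffic only to the extent that vehicles pay them. In [1], Li, Brown and Horowitz study a freeway segment with a toll lane and a regular lane, shared by vehicles that differ in occupancy and autonomy. Their Theorem 3 identifies a region of misbehavior proportions within which the lane delays do not change: violators enter the toll lane, and an equal effective flow of honest vehicles leaves it. The authors conclude that self-interest can act as a buffer. This raises two design questions. How wide can the resilient region be made on a road network, and how much efficiency must be given up to obtain it?

The closest earlier results concern Stackelberg routing, in which a planner routes a fraction $1-\alpha$ of the traffic and the rest takes fastest routes. For arbitrary delays, the planner can come within a factor $1/(1-\alpha)$ of the optimum on parallel links [2], and within $1+1/(1-\alpha)$ on series-parallel networks [3]. Bounds on general networks are known for restricted delay functions [3, 4, 5], including affine delays in mixed autonomy [6]. In [7, 8], the largest selfish fraction compatible with exact optimality is computed. For general networks and arbitrary delays, Bonifaci, Harks and Schäfer [4] prove that, at fixed $\alpha$, the loss of every strategy can grow linearly with the size of the network. Their upper bounds for this setting also grow with the size. To our knowledge, no bound independent of the size was known even for vanishing $\alpha$.

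In this study, we answer both questions for acyclic networks with one origin and one destination. Our contributions are the following.

- **Lower bounds.** On a network with $6k-4$ links, equal mobility degrees and increasingly steep BPR delays, a misbehaving proportion $\alpha>0$ forces every toll to lose a factor of at least $1+\lceil\alpha k\rceil(1-1/k)-o(1)$. Tolls that are optimal under full compliance lose at least $k-o(1)$ (Theorems 1 and 2).
- **A matching order of growth.** For continuous strictly increasing delays, a bounded ratio of mobility degrees and $\alpha\le1/2$, some $\alpha$-resilient toll loses only a factor $O(1+\alpha m)$ on $m$ links. With equal mobility degrees, the bound tends to $3$ as $\alpha m\to0$ (Theorem 3).
- **An exact constant.** For convex delays, the worst-case price on each network is at most $2+o(1)$ as $\alpha\to0$. No smaller constant holds for all networks (Theorem 4).

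The lower bounds hold at every equilibrium. The upper bounds use a uniform toll and its best-case equilibrium, a criterion also used in [1]; Remark 2 shows how to secure them at every equilibrium. Our network is a variant of Roughgarden's Braess graphs [9], and linear growth at fixed $\alpha$ is due to [4]. The main new steps are the two upper bounds, which show that the construction is extremal. With one vehicle class, they are also bounds for Stackelberg routing.

Section 2 presents the model. Section 3 gives the lower bounds. Sections 4 and 5 give the upper bounds for general and convex delays, and Section 6 concludes.

## 2. The Network Toll Model

A **network** is an acyclic directed multigraph with origin $s$, destination $t$ and $m$ links. Every node and link lies on a **route**, that is, a directed path from $s$ to $t$. Link $e$ has a continuous, strictly increasing delay $D_e:[0,\infty)\to[0,\infty)$.

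As in [1], flows are measured in effective vehicles, which accounts for the shorter headways of autonomous vehicles. Each class $p$ in a finite set $\mathcal P$ has an effective demand $\delta^p>0$ and a **mobility degree** $\nu^p$, the number of commuters per effective vehicle. We normalize so that
$$\sum_p\delta^p=1,\qquad 1\le\nu^p\le\kappa,$$
and write $\bar\nu=\sum_p\nu^p\delta^p$. A network together with delays and classes is an **instance**.

An **assignment** $x=(x^p_R)$ distributes each demand over the routes. It induces link flows $\phi$ and route delays $D_R(\phi)=\sum_{e\in R}D_e(\phi_e)$. Its total commuter delay is
$$J(x)=\sum_{p,R}\nu^p x^p_R\,D_R(\phi),$$
and $J^*>0$ denotes the minimum of $J$.

**Definition 1 (Equilibrium with misbehavior).** Let tolls $\tau^p_e\ge0$ and proportions $\alpha^p\in[0,1]$ be given. An assignment is an equilibrium if each class $p$ splits into two parts. The misbehaving part has mass $\alpha^p\delta^p$ and uses only fastest routes. The honest part uses only routes minimizing $D_R(\phi)+\sum_{e\in R}\tau^p_e$.

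The equilibria are the minimizers of $\sum_e\int_0^{\phi_e}D_e$ plus the tolls weighted by the honest flows, as in [10]. This function is convex, and its first term is strictly convex in $\phi$. Hence equilibria exist and share the same link flows.

**Remark 1 (Relation to the two-lane model).** In [1], misbehaving vehicles take the toll lane. That lane is the faster one throughout the resilient regions found there, so the two behavioral rules agree on those regions.

**Definition 2 (Price of resilience).** Let $0<\alpha<1$. A toll is **$\alpha$-resilient** if the equilibrium link flows are the same for all $(\alpha^p)\in[0,\alpha]^{\mathcal P}$. The price of resilience of an instance is
$$\Pi(\alpha)=\inf_{\tau\ \alpha\text{-resilient}}\ \ \sup_{(\alpha^p)\in[0,\alpha]^{\mathcal P}}\ \ \min_{x\text{ equilibrium}}\ \frac{J(x)}{J^*}.$$

Call an assignment **$\alpha$-buffered** if at least a proportion $\alpha$ of every class travels on fastest routes. These assignments form a nonempty compact set. The next proposition uses the standard fact that tolls can enforce any acyclic flow (see [11]).

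**Proposition 1 (Resilient tolls and buffered assignments).** *The quantity $\Pi(\alpha)J^*$ is the minimum of $J$ over the $\alpha$-buffered assignments, and it is attained by a toll that is the same for all classes. If all $\alpha^p=\alpha$, then every equilibrium of every toll, resilient or not, has $J\ge\Pi(\alpha)J^*$.*

*Proof.* An equilibrium with all $\alpha^p=\alpha$ is $\alpha$-buffered, so its delay is at least the stated minimum.

Conversely, let $x$ be $\alpha$-buffered, with link flows $\phi$. Choose a function $\psi$ on the nodes that increases by at least $D_e(\phi_e)$ along each link $e$. Charge $\tau_e=\psi(v')-\psi(v)-D_e(\phi_e)$ on $e=(v,v')$. All routes now have the same cost at $\phi$. For any proportions in $[0,\alpha]^{\mathcal P}$, the misbehaving vehicles can be chosen among those on fastest routes, so $x$ is an equilibrium. Uniqueness of the link flows gives resilience. ∎

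**Remark 2 (Worst-case equilibria).** With equal mobility degrees, all equilibria have the same $J$. In general, subdividing the classes into toll groups secures $J(x)/(1-\alpha)$ at every equilibrium, provided that at most a proportion $\alpha$ of each group misbehaves.

To see this, remove from each class of $x$ a mass $\alpha\delta^p$ on fastest routes, leaving $g^p_R$. Form a group of demand $g^p_R/(1-\alpha)$ for each pair $(p,R)$. Charge it the toll above, plus $1$ on links that lie neither on $R$ nor on a fastest route. The equilibrium link flows are still $\phi$.

Define the slack of a link as its delay minus the increase in the distance from $s$ along it. Slacks are nonnegative and vanish on fastest routes. Any route used by the group therefore has total slack at most that of $R$, and hence delay at most $D_R(\phi)$. Summing over the groups gives the claim.

We use the following notation throughout. A **flow** is a nonnegative $s$–$t$ link flow; it decomposes into at most $m$ routes. For a function $\sigma$ on the nodes and a link $e=(v,v')$, put $\Delta\sigma_e=\sigma(v')-\sigma(v)$. The difference $z$ of two flows of equal value is a signed circulation. It is a positive combination of at most $m$ simple cycles, each of which traverses links forward only where $z_e>0$ and backward only where $z_e<0$ [12]. We fix such a decomposition and call its members the **cycles of $z$**.

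## 3. Limits of Resilience on a Ladder Network

In this section, we construct a network on which a small amount of evasion does lasting damage. For $k\ge2$, the **ladder** has nodes $s,t,v_1,\dots,v_k,w_1,\dots,w_k,c_1,\dots,c_{k-1}$. It has the following $6k-4$ links, with BPR delays of exponent $\beta\ge1$.

| Links | Delay |
|---|---|
| on-ramps $(s,v_i)$ and off-ramps $(w_i,t)$ | $(k\phi)^\beta/\beta$ |
| main links $(v_i,w_i)$ | $1+\phi^\beta/\beta$ |
| connectors $(v_i,c_i)$ and $(c_i,w_{i+1})$ for $i<k$, and $(c_i,c_{i+1})$ for $i<k-1$ | $\phi^\beta/\beta$ |

For each $i\le j$, exactly one route $R_{ij}$ uses on-ramp $i$ and off-ramp $j$, and there are no other routes. The **direct** route $R_{ii}$ uses a main link, while the others use connectors. Spreading the demand evenly over the direct routes gives $J^*\le\bar\nu(1+3/\beta)$. The classes are held fixed as $\beta\to\infty$.

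**Lemma 1 (Each fastest direct route delays all the others).** *Consider assignments with bounded $J$ along a sequence $\beta\to\infty$. Along a subsequence, the mass on each direct route tends to $1/k$, the mass on every other route tends to $0$, and all route delays have finite limits. Let $T_j$ be the limit for $R_{jj}$, let $T$ be the smallest limit over all routes, and let $I=\{i:T_i=T\}$. Then*
$$T_j\ge 1+|I\setminus\{j\}|\qquad\text{for all }j.$$

*Proof.* Since $J$ is bounded, every ramp flow has limit superior at most $1/k$. The on-ramp flows sum to $1$, as do the off-ramp flows, so all of them tend to $1/k$. Writing $x_{ij}$ for the mass on $R_{ij}$, we obtain
$$\sum_{i\le j}(j-i)x_{ij}=\sum_j j\,\phi_{(w_j,t)}-\sum_i i\,\phi_{(s,v_i)}\longrightarrow0 .$$
This proves the claims about the masses.

The ramp delays are bounded, because flow times delay is at most $J$ on each link. Pass to a subsequence on which the delays of on-ramp $i$ and off-ramp $j$ tend to $a_i$ and $b_j$. Then $T_i=1+a_i+b_i$, and the limit for $R_{ij}$ with $i<j$ is $a_i+b_j$.

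Let $i\in I$. For $j>i$, the inequality $a_i+b_j\ge T_i$ gives $b_j\ge b_i+1$. For $j<i$, the inequality $a_j+b_i\ge T_i$ gives $a_j\ge a_i+1$. By induction, $b_j\ge|\{i\in I:i<j\}|$ and $a_j\ge|\{i\in I:i>j\}|$. Adding these proves the lemma. ∎

**Theorem 1 (A lower bound for all tolls).** *For $k\ge\max\{2,\kappa\}$ and $0<\alpha<1$, the ladder satisfies*
$$\liminf_{\beta\to\infty}\Pi(\alpha)\ \ge\ 1+\lceil\alpha k\rceil\Bigl(1-\frac\kappa k\Bigr)\ \ge\ 2-\frac{\kappa}{k}.$$

*Proof.* By Proposition 1, it suffices to consider a sequence of $\alpha$-buffered assignments with bounded $J$. Apply Lemma 1. A direct route with index outside $I$ is eventually not fastest, so $|I|/k\ge\alpha$. The direct routes with index in $I$ carry at most $\kappa|I|/k$ commuters in the limit. Hence
$$\liminf J\ge\bar\nu(1+|I|)-\kappa|I|/k .$$
Divide by $J^*\le\bar\nu+o(1)$, and use $\bar\nu\ge1$ and $|I|\ge\lceil\alpha k\rceil$. ∎

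A designer who first optimizes for compliant traffic can lose much more.

**Theorem 2 (Optimal tolls amplify misbehavior).** *Fix $k\ge2$ and $0<\alpha<1$. For each $\beta$, take a toll on the ladder, possibly differentiated by class. Suppose that under full compliance these tolls have equilibria with $J/J^*\to1$. Then any of their equilibria with all $\alpha^p=\alpha$ satisfy*
$$\liminf_{\beta\to\infty}J/J^*\ge k .$$

*Proof.* We may restrict attention to a subsequence on which $J$ stays bounded under misbehavior. Apply Lemma 1 to both sequences of equilibria. Under compliance, $J\le\bar\nu+o(1)$, so the delay of every direct route tends to $1$.

Let $T$, $T_j$ and $I$ refer to the equilibria with misbehavior. The set $I$ is nonempty because $\alpha>0$. Suppose that $|I|<k$. Pass to a subsequence on which the set of routes used by the honest part of each class is constant. Let $\mathcal P'$ consist of the classes whose honest part uses some $R_{jj}$ with $j\notin I$.

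For such a class and any $i\in I$, the equilibrium condition shows that its toll on $R_{ii}$ exceeds its toll on $R_{jj}$ by at least $T_j-T-o(1)$, where $T_j-T>0$. Under compliance, the class therefore eventually avoids every $R_{ii}$ with $i\in I$. This gives
$$\sum_{p\in\mathcal P'}\delta^p\le1-|I|/k .$$
Under misbehavior, the direct routes outside $I$ eventually carry only honest vehicles of $\mathcal P'$. This gives
$$1-|I|/k\le(1-\alpha)\sum_{p\in\mathcal P'}\delta^p .$$
The two inequalities are incompatible. Hence $|I|=k$, and Lemma 1 yields $T_j\ge k$ for all $j$. ∎

**Remark 3 (Toll exemptions).** The proof of Theorem 1 uses only that a total mass $\alpha$ travels on fastest routes. The bound therefore also holds without misbehavior, if a class of effective demand $\alpha$ is exempt from tolls and chooses its own routes. In [1], autonomous high-occupancy vehicles are exempt.

**Remark 4 (The role of steepness).** On a fixed instance, $\Pi(\alpha)\to1$ as $\alpha\to0$. Indeed, one can keep a proportion $1-\alpha$ of an optimal assignment, let the rest settle on fastest routes, and use continuity. The exponent in Theorem 1 must therefore grow as $\alpha$ shrinks. The theorem limits what can be guaranteed uniformly over the continuous increasing delays allowed in [1].

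## 4. Designing Resilient Tolls for General Delays

In this section, we show that the growth rate in Theorem 1 is the worst possible. For a flow $f$, write $C(f)=\sum_e f_eD_e(f_e)$.

We reserve a part $h$ of an optimal flow for the violators. They need not use it, so the honest flow is rerouted in response. The following lemma bounds the resulting damage in terms of $h$.

**Lemma 2 (Rerouting around a reserved flow).** *Let $f^*$ be a unit flow, and put $\ell_e=D_e(f^*_e)$. Let $h$ be a flow of value $\alpha\in(0,1)$ such that $f^*_e-h_e\ge\eta>0$ whenever $h_e>0$. Set*
$$W=\sum_{e:\,h_e>0}\ell_e,\qquad H=\sum_e h_e\ell_e .$$
*There are flows $g$ and $y$, of values $1-\alpha$ and $\alpha$, such that $y$ uses only fastest routes under $f=g+y$, and*
$$C(f)\le\frac{C(f^*)}{1-\alpha}+2W+\frac H\eta .$$

*Proof.* **Step 1: an auxiliary equilibrium.** Let $M=\max_eD_e(1)$ and $K>mM$. For flows $g,y$ of the required values, with $f=g+y$, let $\Gamma_e(g,y)$ be the closed interval with endpoints
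$$D_e(f_e)\,\mathbf 1\{f_e>f^*_e\}+K\,\mathbf 1\{f_e>f_e^*,\ y_e<h_e\},$$
$$D_e(f_e)\,\mathbf 1\{f_e\ge f^*_e\}+K\,\mathbf 1\{f_e\ge f_e^*,\ y_e\le h_e\}.$$
The first endpoint is lower semicontinuous, and the second is upper semicontinuous.

For $c\in[0,M+K]^m$, map $(g,y,c)$ to the set of triples $(g',y',c')$ such that $g'$ minimizes $\sum_e c_eg'_e$, $y'$ minimizes $\sum_e D_e(f_e)y'_e$, and $c'_e\in\Gamma_e(g,y)$ for all $e$. This correspondence maps a compact convex set to itself, has a closed graph, and has nonempty convex values. By Kakutani's theorem [13], it has a fixed point $(g,y,c)$.

Let $\sigma$ and $d$ be the distances from $s$ under the lengths $c_e$ and $D_e(f_e)$, respectively. Then $\Delta\sigma_e\le c_e$, with equality if $g_e>0$. Likewise $\Delta d_e\le D_e(f_e)$, with equality if $y_e>0$.

We claim that
$$y_e<h_e\ \Longrightarrow\ f_e\le f^*_e. \tag{1}$$
If this fails at $e$, then $c_e\ge K$ and $g_e>g^0_e$, where $g^0=f^*-h\ge0$. Take a cycle of $g-g^0$ through $e$. Its forward links carry positive $g$, so their values of $\Delta\sigma$ sum to at least $K$. Its backward links have $g<g^0$, so they cannot satisfy both $f\ge f^*$ and $y\le h$. On each of them, $\Delta\sigma\le c\le M$. The forward and backward sums are equal, which gives the contradiction $K\le mM$.

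Let $F=\{e:y_e>h_e\}$ and $U=\{e:y_e<h_e\}$. On $F$, we have $(\Delta\sigma_e)^+\le c_e\le D_e(f_e)=\Delta d_e$. On $U$, we have $\Delta d_e\le\ell_e$ by (1). Hence every cycle $Z$ of $y-h$ satisfies
$$\sum_{e\in Z\cap F}(\Delta\sigma_e)^+\le\sum_{e\in Z\cap F}\Delta d_e=\sum_{e\in Z\cap U}\Delta d_e\le\sum_{e\in Z\cap U}\ell_e. \tag{2}$$
Summing over the cycles with their weights gives
$$\sum_{e\in F}(y_e-h_e)(\Delta\sigma_e)^+\le H. \tag{3}$$

**Step 2: overloaded levels.** A *level* is a real number that is not a value of $\sigma$. A link $(v,v')$ *rises* through level $\lambda$ if $\sigma(v)<\lambda<\sigma(v')$, and *falls* through it if $\sigma(v')<\lambda<\sigma(v)$. Call $e$ *overloaded* if $f_e>f^*_e$. Let $B$ be the set of levels through which some overloaded link rises. We bound its Lebesgue measure $|B|$.

Fix $\lambda\in B$. A link rising through $\lambda$ has $c_e>0$, and hence $f_e\ge f_e^*$. A falling link has $g_e=0$. Since $f-f^*$ is a circulation,
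$$0<\sum_{\text{rising}}(f_e-f^*_e)=\sum_{\text{falling}}(y_e-f^*_e).$$
Since $y-h$ is also a circulation,
$$\sum_{\text{rising}}(y_e-h_e)=\sum_{\text{falling}}(y_e-h_e)>\sum_{\text{falling}}(f^*_e-h_e)\ge0. \tag{4}$$

Let $B_1$ consist of the levels in $B$ through which a link with $h_e>0$ falls. At these levels, the left side of (4) exceeds $\eta$. Integrating over $B_1$ and using (3) gives $|B_1|\le H/\eta$.

Now let $B_2=B\setminus B_1$. For a cycle $Z$ of $y-h$, let $I_Z$ be the smallest closed interval containing the values of $\sigma$ on $Z$. By (4), a link of $F$ rises through every level in $B$, so these intervals cover $B$.

The cycle $Z$ passes upward through each level in $I_Z$. It does so either forward along a rising link of $F$, or backward along a falling link of $U$. Links of $U$ have $h_e>0$, so the second case cannot occur at a level in $B_2$. Thus (2) gives
$$|I_Z\cap B_2|\le\sum_{e\in Z\cap U}\ell_e .$$

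Choose a minimal subfamily of the intervals with the same union. No point lies in three of them, since among three intervals with a common point, one is covered by the other two. Consequently, each link belongs to at most two of the corresponding cycles. It follows that $|B_2|\le2W$, and so $|B|\le2W+H/\eta$.

**Step 3: the total delay.** Along a route used by $g$, the function $\sigma$ is nondecreasing, and each overloaded link has $D_e(f_e)\le c_e=\Delta\sigma_e$. These links rise through disjoint subsets of $B$, so their delays sum to at most $|B|$. On every link that is not overloaded, $g_eD_e(f_e)\le f^*_e\ell_e$. Therefore
$$\sum_eg_eD_e(f_e)\le C(f^*)+(1-\alpha)|B| .$$
The flow $y$ uses fastest routes, so its average delay is at most that of $g$. Hence $C(f)\le\sum_eg_eD_e(f_e)/(1-\alpha)$, and the lemma follows. ∎

**Theorem 3 (An upper bound for general delays).** *For every instance with $m$ links and every $0<\alpha<1$, with $A=\alpha m/(1-\alpha)$,*
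$$\Pi(\alpha)\le\frac{\bar\nu}{1-\alpha}\Bigl[1+\bigl(\sqrt{6A}+\sqrt{2+6A}\bigr)^2\Bigr].$$
*For any fixed classes and $\alpha\le1/2$, the supremum of $\Pi(\alpha)$ over instances with at most $m$ links is $\Theta(1+\alpha m)$, with constants depending only on $\kappa$.*

*Proof.* Let $f^*$ minimize $C$ over unit flows, so that $C(f^*)\le J^*$. Decompose $f^*$ into at most $m$ routes. For $\theta\in(0,1)$, put
$$L=\frac{C(f^*)}{(1-\alpha)(1-\theta)},\qquad \eta=\frac{\theta(1-\alpha)}{2m}.$$
By Markov's inequality, the routes of delay at most $L$ carry mass at least $\alpha+2m\eta$.

From each such route of mass at least $2\eta$, we may draw all but $\eta$. The total available is at least $\alpha$. Draw from these routes in turn, exhausting each before the next, until a flow $h$ of value $\alpha$ is obtained. This uses at most $1+\alpha/\eta$ routes. Thus $W\le(1+\alpha/\eta)L$ and $H\le\alpha L$. Since $\alpha/\eta=2A/\theta$,
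$$2W+\frac H\eta\le\Bigl(2+\frac{6A}{\theta}\Bigr)L=\frac{C(f^*)}{1-\alpha}\Bigl(\frac{6A}\theta+\frac{2+6A}{1-\theta}\Bigr).$$
The minimum of the last factor over $\theta$ is $(\sqrt{6A}+\sqrt{2+6A})^2$.

Apply Lemma 2, and give class $p$ the share $\delta^p$ of both $g$ and $y$. This assignment is $\alpha$-buffered and has $J=\bar\nu C(f)$. Proposition 1 gives the first claim.

For $\alpha\le1/2$, the bound is at most $\kappa(10+96\alpha m)$. For the matching lower bound, let $k=\lfloor(m+4)/6\rfloor$. If $k\ge2\kappa$, Theorem 1 gives at least $1+\alpha k/2$. Otherwise $m=O(\kappa)$, and $\Pi(\alpha)\ge1$ suffices. ∎

**Example 1.** Consider the ladder with $k=100$, one class and $\alpha=0.001$, as $\beta\to\infty$. By Lemma 1, $J^*\to\bar\nu$. If one vehicle in a thousand misbehaves, every toll that is optimal under compliance loses a factor of at least $100$ in the limit. By Theorem 1, no toll loses less than $1.99$. Now apply Lemma 2 with $f^*$ spread evenly over the direct routes, $h$ placed on one of them, and $\eta=0.009$. It yields a resilient toll whose limiting loss is at most $1/0.999+2+1/9<3.12$.

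## 5. The Exact Price of a Small Resilient Region under Convex Delays

In this section, we show that the factor $2$ in Theorem 1 is exact for convex delays. We first note that it is enough to place the right total mass on fastest routes.

**Lemma 3 (Sharing the fastest routes).** *If an assignment $x$ places total mass at least $\alpha$ on fastest routes, then $\Pi(\alpha)J^*\le(1+\kappa\alpha)J(x)$.*

*Proof.* Call the other routes slow. If class $p$ has more than $(1-\alpha)\delta^p$ on slow routes, scale that part down to $(1-\alpha)\delta^p$. This vacates at most a proportion $\alpha$ of each slow route.

Give the vacated places to classes below this threshold, in exchange for their places on fastest routes. The total slow mass is at most $1-\alpha$, so no class has to exceed its threshold. The result is $\alpha$-buffered and has the same link flows. Only the vehicles taking vacated places are worse off, and their total commuter delay is at most $\kappa\alpha J(x)$. ∎

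**Theorem 4 (The limiting price is two).** *For all $m$, $\kappa$ and $\zeta>0$, there is $\alpha_0>0$ with the following property. Every instance with at most $m$ links, convex delays and mobility degrees in $[1,\kappa]$ has $\Pi(\alpha)\le2+\zeta$ for all $\alpha\le\alpha_0$. Consequently, for any fixed classes,*
$$\sup_{\text{networks}}\ \lim_{\alpha\downarrow0}\ \sup_{\text{convex delays}}\Pi(\alpha)=2 .$$

*Proof.* The displayed identity follows from the first claim and Theorem 1. The limit exists because $\Pi$ is nondecreasing in $\alpha$.

Suppose that the first claim fails. Then there are a fixed network, numbers $\alpha_n\to0$, and instances with convex delays $D^n_e$ such that $\Pi(\alpha_n)>2+\zeta$. Scale the delays so that $J^*=1$. Let $x^n$ be an optimal assignment, with link flows $\phi^n$. Below, all limits and $o(1)$ terms refer to $n\to\infty$, and $n$ is assumed large.

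**Step 1: limiting capacities.** Pass to a subsequence on which the total mass on each route converges, and let $\bar\phi=\lim\phi^n$. We may also assume that $D_e^n(\phi^n_e)$ converges in $[0,\infty]$, and that $D^n_e(\xi)$ does so for every rational $\xi\ge0$. Let $u_e\in[0,\infty]$ be the supremum of the rationals with a finite limit, with $u_e=0$ if there are none. Monotonicity and convexity give two facts.

- **(a)** If $\xi_n\to\xi$ and $D^n_e(\xi_n)$ is bounded, then $\xi\le u_e$.
- **(b)** If $\xi<u_e$, then the $D^n_e$ are bounded and Lipschitz on $[0,\xi]$, uniformly in $n$.

Since $\phi^n_eD^n_e(\phi^n_e)\le1$, fact (a) gives $\bar\phi\le u$. Call $e$ *blocked* if $D^n_e(\phi^n_e)\to\infty$. A blocked link has $\bar\phi_e=u_e=0$.

Form the residual graph, with an arc along $e$ if $\bar\phi_e<u_e$ and an arc against $e$ if $\bar\phi_e>0$. Call its strongly connected components *zones*. A link is *free* if $u_e>0$ and both its ends lie in one zone. Otherwise it is *rigid*. Each zone is connected by free links.

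For each arc inside a zone, choose a directed residual cycle through it. Let $w$ be the sum of the corresponding unit circulations. Then $w=0$ on rigid links. On a free link, $w_e>0$ if $\bar\phi_e=0$, and $w_e<0$ if $\bar\phi_e=u_e$.

Fix a small $\varepsilon>0$, and set
$$f^n=\phi^n+\varepsilon w,\qquad \bar f=\bar\phi+\varepsilon w,\qquad \ell_e=D^n_e(f^n_e).$$
Both $f^n$ and $\bar f$ are unit flows, and $0<\bar f_e<u_e$ on free links. By (b), there is a constant $\Lambda$, independent of $n$ and of small $\varepsilon$, such that
$$\ell_e\le D^n_e(\phi^n_e)+\Lambda\varepsilon\ \text{ on all links},\qquad \ell_e\le\Lambda\ \text{ on unblocked links}. \tag{5}$$
We suppress the dependence on $n$ of $\ell$ and of the quantities derived from it.

**Step 2: a protected route.** Let $E_+$ be the support of $\bar f$. It contains every free link and no blocked link. Let $d$ be the distance from $s$ within $E_+$ under the lengths $\ell$. Let $P$ be a shortest route in $E_+$, and put $L=d(t)\le m\Lambda$. Passing to a subsequence, we may assume that $P$ does not depend on $n$.

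The tail of any link in $E_+$ is reachable from its head in the residual graph. Hence the nodes of $P$ in any one zone are consecutive on $P$. Also, a rigid link of $P$ has $u_e>0$, so it joins two different zones.

Suppose that a zone $X$ meets $P$, first at $v_X$ and last at $v'_X$. For $v\in X$, let $\pi(v)$ be the point of $[d(v_X),d(v'_X)]$ nearest to $d(v)$. On all other zones, put $\pi=0$. Thus $0\le\pi\le L$, and $\pi=d$ on $P$. Define
$$q_e=\begin{cases}\Delta\pi_e&\text{if $e$ is free or lies on $P$},\\ 0&\text{otherwise},\end{cases}\qquad r_e=\ell_e-q_e .$$

On $E_+$, the number $q_e$ lies between $0$ and $\Delta d_e$, and $\Delta d_e\le\ell_e$. Hence $r\ge0$ on all links, and $r=0$ on $P$. For a route $Q\subseteq E_+$, we have $\sum_{e\in Q}\Delta d_e=L$. Therefore
$$\sum_{e\in Q}r_e\le\ell(Q)+\sum_{e\in Q}(\Delta d_e)^-=\ell(Q)+\sum_{e\in Q}(\Delta d_e)^+-L\le2\ell(Q)-L. \tag{6}$$

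**Step 3: making $P$ fastest.** Let $z$ minimize
$$\sum_e\int_0^{z_e}\bigl(D^n_e(f^n_e+\xi)-r_e\bigr)\,d\xi$$
over circulations with $z_e=0$ on blocked links, $z_e\ge-f^n_e$ on $E_+$, and $z_e\ge0$ elsewhere. The feasible set is compact, because $f^n+z$ is a unit flow. Put $\hat D_e=D^n_e(f^n_e+z_e)$.

We claim that $z\to0$. Slightly reducing the weight of a cycle $Z$ of $z$ preserves feasibility. By optimality, $\sum_{e\in Z}\operatorname{sgn}(z_e)(\hat D_e-r_e)\le0$, that is,
$$\sum_{e\in Z}|\hat D_e-\ell_e|\le-\sum_{e\in Z}\operatorname{sgn}(z_e)\,q_e\le mL. \tag{7}$$
Thus $\hat D$ is bounded on unblocked links. If $Z$ consisted of free links, the middle term would telescope to zero, contradicting strict monotonicity of the delays. So every cycle of $z$ contains a rigid link.

Let $\bar z$ be a limit point of $z$. By (a), $0\le\bar f+\bar z\le u$. The cycles of $\bar f+\bar z-\bar\phi=\varepsilon w+\bar z$ are therefore directed residual cycles, and so use only free links. Hence $\bar z=0$ on rigid links. It follows that the weights of all cycles of $z$ tend to zero, which proves the claim.

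The constraints on $E_+$ are now slack. The optimality conditions provide a function $\sigma$ on the nodes such that, on unblocked links,
$$\hat D_e-r_e\ge\Delta\sigma_e,\qquad\text{with equality if }e\in E_+\text{ or }z_e\ne0. \tag{8}$$
Let $T=\sigma(t)-\sigma(s)$. Then $P$ has delay $T$, which is bounded. Every route without blocked links has delay at least $T$, and the delays of the remaining routes diverge. So $P$ is a fastest route under $f^n+z$. By (6) and (8),
$$\hat D(Q)\le2\ell(Q)+T-L\qquad\text{for every route }Q\subseteq E_+. \tag{9}$$

**Step 4: the delay of $P$ is at most $L+o(1)$.** On free links, (b) gives $\hat D_e=\ell_e+o(1)$, so $\Delta\sigma_e=\Delta\pi_e+o(1)$. Thus $\sigma-\pi$ is constant on each zone up to $o(1)$. Moreover, $\Delta\sigma_e=\hat D_e$ on $P$, so $\sigma$ is nondecreasing along $P$.

Links of $P$ with $z_e\le0$ have $\hat D_e\le\ell_e$. It remains to consider a rigid link $e=(v,v')$ of $P$ with $z_e>0$. A cycle of $z$ through $e$ climbs the interval $Y=[\sigma(v),\sigma(v')]$, which has length $\hat D_e$. It must descend through $Y$ on its other links. These are of three kinds.

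1. On a rigid link outside $P$, (8) gives $\Delta\sigma=\hat D-\ell$, which has the sign of $z$. The cycle does not descend there.
2. On another link of $P$, the range of $\sigma$ meets $Y$ in at most one point.
3. A free link lies in a zone $X$. If $X$ misses $P$, then $\sigma$ varies by $o(1)$ on $X$. Otherwise its values on $X$ lie within $o(1)$ of $[\sigma(v_X),\sigma(v'_X)]$. This interval meets $Y$ in at most one point, because $e$ is not on the part of $P$ inside $X$.

Each link thus accounts for at most $o(1)$ of the descent, and $\hat D_e=o(1)$. Summing over $P$ gives $T\le L+o(1)$.

**Step 5: assigning the classes.** Call a route *heavy* if its limiting mass in $x^n$ is positive. Heavy routes lie in $E_+$, and their combined link flow $h^n$ tends to $\bar\phi$. Choose $\gamma>0$, independent of $\varepsilon$, such that $\gamma\bar\phi_e+w_e>0$ on $E_+$. We may assume that $\gamma\varepsilon<1$.

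Displace a proportion $\gamma\varepsilon$ of each class on each heavy route, and leave all other vehicles on their routes. To reach the link flows $f^n+z$, the displaced vehicles must supply
$$\gamma\varepsilon h^n+\varepsilon w+z .$$
This vector has a positive limit on $E_+$, is nonnegative elsewhere, and vanishes on blocked links. It is therefore a flow, and it has a route decomposition with mass at least $\alpha_n$ on $P$. Assign the displaced vehicles to these routes arbitrarily.

By (5) and (7), there is a constant $\Lambda'$, independent of $n$ and $\varepsilon$, that bounds the new delay of every route without blocked links. It also bounds the increase in delay on every route, since blocked links are unchanged. We now add up three contributions.

- A vehicle remaining on a heavy route has at most twice its original delay plus $2m\Lambda\varepsilon+o(1)$, by (5), (9) and Step 4.
- The vehicles remaining on other routes have total mass $o(1)$, so their total commuter delay increases by at most $o(1)$.
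- The displaced vehicles contribute at most $\kappa\gamma\varepsilon\Lambda'$.

Lemma 3 now gives
$$\Pi(\alpha_n)\le2+\kappa(2m\Lambda+\gamma\Lambda')\varepsilon+o(1).$$
For small enough $\varepsilon$, this contradicts $\Pi(\alpha_n)>2+\zeta$. ∎

**Remark 5 (A common origin is needed).** No bound like those of Theorems 3 and 4 holds with two origins. Take equal mobility degrees. Let demand $1-\eta$ travel on a link $e=(s_1,t)$ with delay $(\phi/(1-\eta))^\beta$. Let demand $\eta$ start at $s_2$, with a link to $s_1$ of delay $\phi^\beta/\beta$ and a link to $t$ of delay $1/\eta+\phi^\beta/\beta$. Then $J^*\le2+o(1)$ as $\beta\to\infty$.

Suppose that a fixed positive proportion of the second demand misbehaves. Either all of these vehicles use $e$, whose delay then diverges, or their direct link is fastest. In both cases $e$ has delay at least $1/\eta-o(1)$, so the loss is unbounded as $\eta\to0$.

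## 6. Conclusions and Future Work

We have measured the cost of extending the resilience found in [1] to acyclic networks with one origin and one destination. The results have two implications for toll design.

- **The buffer has to be designed.** Under steep delays, a toll optimized for compliant traffic can turn a very small amount of evasion into a loss proportional to the size of the network.
- **A designed buffer has a limited price.** For a bounded ratio of mobility degrees and $\alpha\le1/2$, a constant factor suffices on all networks with $m$ links exactly when $\alpha=O(1/m)$. For convex delays and vanishing $\alpha$, the best constant is $2$.

Several questions remain open. Theorem 4 gives no explicit $\alpha_0$, and we do not know whether $\alpha m\to0$ suffices for its conclusion. Without convexity, and with equal mobility degrees, our results only place the limiting constant between $2$ and $3$. Finally, both upper bounds are existence results, and computing the tolls efficiently is left for future work.
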